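\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Concentration around the expected convex hull without nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, with the original constants, of a theorem of Fresen and Vitale: if $0<\eps<1/2$ and $n\geq\exp(7d\eps^{-1}\log\eps^{-1})$, then with probability at least $1-3n^{-\eps/4}$ the convex hull of $n$ independent points with a centered log-concave density on $\R^d$ lies between the $1-\eps$ and $1+\eps$ dilates of its expectation. The inner inclusion follows by counting facets, and the outer one from smoothing and the Cauchy--Schwarz inequality.
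\end{abstract}

\section{Introduction}

Fix $d\in\mathbb{N}$ and a log-concave probability measure $\mu$ on $\R^d$ with mean zero and non-singular covariance matrix. Given independent points $X_1,\dots,X_n$ with law $\mu$, put
\[
P_n=\mathrm{conv}\{X_1,\dots,X_n\}.
\]
The expected convex hull $\E P_n$ is the compact convex set whose support function is
\begin{equation}\label{support}
h_{\E P_n}(\theta)=\E\max_{1\leq i\leq n}\langle\theta,X_i\rangle .
\end{equation}

For $d=1$, the concentration of $P_n$ is an instance of Gnedenko's law of large numbers for sample extremes \cite{Gn}. Fresen \cite{Fr} proved a multivariate version in which $P_n$ is compared to a floating body and $n$ is at least doubly exponential in $d$. Fresen and Vitale \cite{FV} replaced the floating body by $\E P_n$ (see also \cite{BV}) and reduced the sample size to a single exponential. Their result is Theorem \ref{main} below. For smaller samples and estimates up to constant factors, see \cite{DGT,PT}.

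The argument of \cite{FV} estimates quantiles of a one dimensional maximum, applies these estimates on a net in the boundary of $(\E P_n)^\circ$, and reaches the remaining directions by a series expansion. The net is a real difficulty. The lemma that supplies it fails for general non-symmetric bodies, and the choice of mesh needs a larger $n$ unless $\eps$ is small; details are at the end of Section \ref{proofs}. Our comments refer to the arXiv version of \cite{FV}.

In this paper the set of directions is never discretized. The quantile estimates are replaced by Jensen's inequality, applied to the convex function $-\log\PP\{\langle\theta,X_1\rangle>t\}$ already used in \cite{Fr,FV}. For the inner inclusion only the facets of $P_n$ need to be examined. This is a classical device, see for example \cite{DFM}; inner inclusions by way of VC dimension appear in \cite{Vu,PT}.

For the outer inclusion we add to each point $x$ a small centered random vector $\eps Y$. If $x\notin(1+\eps)\E P_n$, then $x+\eps Y$ is easy to tell apart from $X_1+\eps Y$, so the $\chi^2$ distance between their laws is large. On the other hand, the integral of this distance over a large level set of the density is at most a ratio of volumes. The separating direction may depend on $x$ in any way, since it has disappeared by the time we integrate.

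The lower bound on the $\chi^2$ distance is the Cauchy--Schwarz argument of Chapman and Robbins \cite{CR}, and its role here is that of volumetric packing in polytopal approximation, as in \cite{NNR}. We obtain $Y$ by averaging transport maps, an idea taken from Knothe's proof of the Brunn--Minkowski inequality \cite{Kn} and from the theory of barycenters of measures \cite{AC}. The use of a level set as an essential support of $\mu$ follows \cite{KM,Fr}.

\section{Main results}

\begin{theorem}[stated in \cite{FV}]\label{main}
Suppose that $\mu$ is a log-concave probability measure on $\R^d$ with mean zero and non-singular covariance matrix, that $0<\eps<1/2$, and that $n\geq\exp(7d\eps^{-1}\log\eps^{-1})$. Then
\[
\PP\{(1-\eps)\E P_n\subseteq P_n\subseteq(1+\eps)\E P_n\}\geq1-3n^{-\eps/4}.
\]
\end{theorem}

The proof gives a separate estimate for each inclusion.

\begin{theorem}\label{bounds}
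For $\mu$ as in Theorem \ref{main}, $0<\eps\leq1/2$ and $n\geq e^{7d}$,
\begin{align}
\PP\{(1-\eps)\E P_n\not\subseteq P_n\}&\leq2n^d\exp(-n^\eps/3),\label{inner}\\
\PP\{P_n\not\subseteq(1+\eps)\E P_n\}&\leq8\Big(1+\frac1\eps\Big)^d\Big(1+\frac{\log n}{d+1}\Big)^dn^{-\eps}.\label{outer}
\end{align}
\end{theorem}

\section{Notation}

We write $|\cdot|$ for volume, $a_+=\max\{a,0\}$, and $X$ for a random vector with law $\mu$. The measure $\mu$ has a density $e^{-V}$, where $V$ is convex and grows at least linearly \cite{Bo,Fr}. Setting $V=\infty$ on the boundary of the support, the sets
\[
L_t=\{x:V(x)<t\},\qquad t>t_0:=\inf V,
\]
are open, convex, bounded and non-empty, with diameter $O(t)$ as $t\to\infty$. By the Brunn--Minkowski inequality, the non-decreasing function $r(t)=|L_t|^{1/d}$ is concave on $(t_0,\infty)$.

For a unit vector $\theta$, let $J_\theta$ be the distribution function of $\langle\theta,X\rangle$. It is continuous, and both $J_\theta$ and $1-J_\theta$ are log-concave by Pr\'ekopa's theorem \cite{Pr}. Hence
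\[
u_\theta=-\log(1-J_\theta):\R\to[0,\infty]
\]
is convex and non-decreasing, and $u_\theta(\langle\theta,X\rangle)$ is a standard exponential variable.

The Knothe map \cite{Kn} of a non-empty bounded open convex set $B$ is the map $\Phi:(0,1)^d\to B$ defined recursively as follows: $\Phi_i(s)$ is the $s_i$-quantile of the $i$th coordinate of a uniform point of $B$, given that the earlier coordinates equal $\Phi_1(s),\dots,\Phi_{i-1}(s)$. It sends the uniform law on the cube to the uniform law on $B$. The coordinate $\Phi_i$ depends only on $s_1,\dots,s_i$, it is increasing and $C^1$ in $s_i$, and $\prod_i\partial_i\Phi_i=|B|$.

\section{Proofs}\label{proofs}

The first lemma contains all that we need in dimension one. The bound $u_\theta(0)\leq1$ is Gr\"unbaum's inequality, see \cite[Lemma 5.4]{LV}.

\begin{lemma}\label{oneD}
For every unit vector $\theta$ and every $n\geq1$,
\[
u_\theta(0)\leq1\qquad\text{and}\qquad\log n\leq u_\theta(h_{\E P_n}(\theta))\leq1+\log n.
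\]
\end{lemma}

\begin{proof}
Put $Z_i=\langle\theta,X_i\rangle$, $m=\E\max_iZ_i$ and $v=-\log J_\theta$. The function $v$ is convex and non-increasing, and the $v(Z_i)$, like the $u_\theta(Z_i)$, are independent standard exponential variables. By Jensen's inequality,
\[
u_\theta(m)\leq\E\max_iu_\theta(Z_i)=\sum_{k=1}^n\frac1k\leq1+\log n,\qquad
v(m)\leq\E\min_iv(Z_i)=\frac1n.
\]
The second bound gives $1-J_\theta(m)\leq1-e^{-1/n}\leq1/n$. The first, with $n=1$, gives $u_\theta(0)\leq1$.
\end{proof}

The next lemma provides the smoothing vector, which is a version of $X$ with the peak of its density flattened.

\begin{lemma}\label{flat}
Let $0<\eps\leq1/2$, $n\geq e^{7d}$ and $M=(1+\eps)^d\big(1+\frac{\log n}{d+1}\big)^d$. There are bounded open sets $L,S\subset\R^d$ and a random vector $Y$ with a density $g$ such that
\begin{enumerate}
\item[(a)] $\E Y=0$, and $\E\varphi(Y)\leq\E\varphi(X)$ for all convex Borel $\varphi:\R^d\to[0,\infty]$;
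\item[(b)] $g\leq M/|S|$, and $L+\eps y\subseteq S$ whenever $g(y)>0$;
\item[(c)] $\mu(\R^d\setminus L)\leq Mn^{-1-\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^{-V}=\int e^{-t}\mathbf{1}_{L_t}\,dt$, we may realize $X$ as $\Phi^T(U)$, where $T$ has density $r(t)^de^{-t}$ on $(t_0,\infty)$, $U$ is an independent uniform point of $(0,1)^d$, and $\Phi^t$ is the Knothe map of $L_t$. Define
\[
\Phi(s)=\E\Phi^T(s),\qquad Y=\Phi(U)=\E[X\,|\,U],\qquad\tau=\E T,\qquad\rho=\E r(T).
\]
Jensen's inequality gives (a). Also $Y\in L_\tau$, because $\{(x,t):V(x)<t\}$ is convex. The coordinate $\Phi_i$ depends only on $s_1,\dots,s_i$ and is an indefinite integral of $\E\partial_i\Phi_i^T$ in $s_i$. By H\"older's inequality, $\prod_i\E\partial_i\Phi_i^T\geq\rho^d$. Substituting $y_i=\Phi_i(s)$ for $i=d,\dots,1$ in turn therefore shows that $Y$ has a density $g\leq\rho^{-d}\mathbf{1}_{L_\tau}$. In particular, $\rho^d\leq|L_\tau|\leq e^\tau$.

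Let $c=\tau+\log n-1$. Concavity gives $r(c)\leq\rho+\E[(c-T)r'(T)]$. We integrate by parts, drop the non-positive boundary term at $t_0$, and use $\E[Tr(T)]\geq\tau\rho$, which holds as $r$ is non-decreasing:
\[
\E[(c-T)r'(T)]=\int_{t_0}^\infty(c-t)e^{-t}\frac{(r^{d+1})'(t)}{d+1}\,dt
\leq\frac{\E[(c+1-T)r(T)]}{d+1}\leq\frac{\rho\log n}{d+1}.
\]
Thus $S=(1+\eps)L_c$ satisfies $|S|\leq M\rho^d$. Put $a=(1+\eps)(\log n-1)$ and $L=L_{\tau+a}$. Convexity of $V$ yields $L+\eps L_\tau\subseteq S$, and (b) follows.

Finally, $|L|\leq|S|\leq Me^\tau$, and $r(\tau+a+s)\leq(1+s/a)\,r(\tau+a)$ for $s\geq0$ by concavity. Hence
\begin{align*}
\mu(\R^d\setminus L)&=\int_0^\infty\big(|L_{\tau+a+s}|-|L|\big)e^{-\tau-a-s}\,ds\\
&\leq Me^{-a}\int_0^\infty(e^{sd/a}-1)e^{-s}\,ds=Mn^{-1-\eps}\,\frac{e^{1+\eps}d}{a-d}.
\end{align*}
Since $a\geq6d$ and $e^{3/2}<5$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
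Write $K=\E P_n$.

\emph{The inner inclusion.} By Lemma \ref{oneD} and convexity,
\[
u_\theta((1-\eps)h_K(\theta))\leq1+(1-\eps)\log n,
\]
so every open half-space that meets $(1-\eps)K$ has measure at least $n^{\eps-1}/e$. Almost surely $P_n$ has interior points and each of its facets is spanned by $d$ sample points. If $(1-\eps)K\not\subseteq P_n$, then the open half-space beyond some facet meets $(1-\eps)K$ and contains none of the other $n-d$ points. Choosing the $d$ points and the side, and conditioning on those points, we bound the probability of this by
\[
2\binom nd\Big(1-\frac{n^{\eps-1}}e\Big)^{n-d}\leq2n^d\exp(-n^\eps/3).
\]

\emph{The outer inclusion.} Take $L,S,Y,M$ from Lemma \ref{flat}, with $Y$ independent of $X$. Let $k_x(w)=\eps^{-d}g((w-x)/\eps)$ be the density of $x+\eps Y$, let $p=\int k_x\,d\mu(x)$ be the density of $X+\eps Y$, and set
\[
\chi(x)=\int_{\{p>0\}}\frac{k_x(w)^2}{p(w)}\,dw.
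\]
For $x\in L$ we have $k_x^2\leq\eps^{-d}M|S|^{-1}\mathbf{1}_Sk_x$ by (b). Integrating first in $x$ gives
\begin{equation}\label{average}
\int_L\chi\,d\mu\leq\eps^{-d}M.
\end{equation}

Now let $x\notin(1+\eps)K$. Choose a unit vector $\theta$ with $\langle\theta,x\rangle>(1+\eps)h_K(\theta)$, write $u(w)=u_\theta(\langle\theta,w\rangle)$, and consider the convex function
\[
\psi(w)=\Big(2+(1+\eps)\,u\Big(\frac w{1+\eps}\Big)-(1+\eps)\log n\Big)_+.
\]
Jensen's inequality and Lemma \ref{oneD} give $\E\psi(x+\eps Y)\geq\psi(x)\geq2$. On the other hand, by convexity of $u$,
\[
\psi(X+\eps Y)\leq\big(u(X)+2+\eps u(Y)-(1+\eps)\log n\big)_+.
\]
As $u(X)$ is standard exponential, $\E(u(X)+s)_+^2\leq2e^s$ for all real $s$, and by (a), $\E e^{\eps u(Y)}\leq\E e^{\eps u(X)}=(1-\eps)^{-1}\leq2$. Therefore $\E\psi(X+\eps Y)^2\leq4e^2n^{-1-\eps}$.

For $\mu$-almost every $x$, the function $k_x$ vanishes almost everywhere on $\{p=0\}$. For such $x\notin(1+\eps)K$, the Cauchy--Schwarz inequality gives
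\[
4\leq\Big(\int\psi k_x\Big)^2\leq\chi(x)\int\psi^2p\leq4e^2n^{-1-\eps}\chi(x).
\]
Comparing with (\ref{average}) and adding (c), we obtain
\[
\mu(\R^d\setminus(1+\eps)K)\leq(e^2\eps^{-d}+1)Mn^{-1-\eps}\leq8\eps^{-d}Mn^{-1-\eps}.
\]
A union bound over $X_1,\dots,X_n$ yields (\ref{outer}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The hypothesis implies $n\geq e^{7d}$, so it remains to evaluate the bounds. Put $N=n^\eps\geq\eps^{-7d}\geq128$. Then $d/\eps\leq\eps^{-d}\leq N^{1/7}$ and $(N^{1/7}+1/4)\log N\leq N/6$. The right side of (\ref{inner}) is therefore at most $2e^{-N/6}N^{-1/4}\leq0.1\,n^{-\eps/4}$.

The right side of (\ref{outer}) equals $8B^dn^{-\eps/4}$, where
\[
B=\Big(1+\frac1\eps\Big)\Big(1+\frac{dy}{d+1}\Big)e^{-3\eps y/4},\qquad y=\frac{\log n}d\geq7\eps^{-1}\log\eps^{-1}.
\]
In this range $B$ decreases in $y$, so
\[
B\leq(1+\eps)\eps^{17/4}+\frac{7d}{d+1}(1+\eps)\eps^{13/4}\log\eps^{-1}\leq0.08+\frac{0.77\,d}{d+1},
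\]
both terms being largest at $\eps=1/2$. If $d=2$ then $B^d\leq0.6^2=0.36$. If $d\geq3$ then $B^d\leq0.85^d(1-\frac{0.9}{d+1})^d\leq0.85^3e^{-0.675}<0.36$. Since $8\cdot0.36+0.1<3$, the theorem holds for $d\geq2$.

For $d=1$, Lemma \ref{oneD} and convexity give $u_\theta((1+\eps)h_{\E P_n}(\theta))\geq(1+\eps)\log n-\eps$ for $\theta=\pm1$. The outer inclusion then fails with probability at most $2e^\eps n^{-\eps}\leq n^{-\eps/4}$, which is again sufficient.
\end{proof}

\noindent\textbf{Remark.} We justify the comments on nets made in the introduction; they play no part in the proofs above. Lemma 5 of \cite{FV} would give, for every planar convex body $C$ with $0$ in its interior, a set $\mathcal N\subset C$ of universally bounded cardinality such that $h_C(\theta)\leq2\max_{\omega\in\mathcal N}\langle\theta,\omega\rangle$ for all $\theta$. Take $C=\{(x,y):x^2-\eta\leq y\leq1\}$ and $\theta=(2s,-1)$, where $\sqrt{8\eta}\leq s\leq1$. Then $h_C(\theta)=s^2+\eta$, while $\langle\theta,(x,y)\rangle\leq s^2+\eta-(x-s)^2$ on $C$. So $\mathcal N$ must contain a point with $x\in[s/4,7s/4]$. These intervals are disjoint for $s=1,8^{-1},8^{-2},\dots$, and the cardinality of $\mathcal N$ is unbounded as $\eta\to0$. Separately, the proof in \cite{FV} uses $3n^{-\eps/(4d)}\leq\eps/5$. At the threshold for $n$ the left side is $3\eps^{7/4}$, so this step requires $\eps\leq15^{-4/3}\approx0.027$.

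\end{document}
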